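\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\Gam}{\mathrm{Gamma}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}

\title{Online Set Prediction at I.I.D.\ Rates\\ for Submodular Size Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sequential set prediction on a finite outcome space, where a set pays its size, plus a penalty $\lambda$ if it misses the outcome. We give a randomized algorithm with no tuning parameter and the following guarantee for every non-decreasing submodular size function. On any sequence of length $T$, its expected regret is at most a universal constant times the sum of the minimax excess risks achievable from $0,\dots,T-1$ i.i.d.\ observations, plus $O(\lambda\sqrt{T})$. The constants do not depend on the number of outcomes. Up to the same additive term, this regret is within a factor $O(\log\log T)$ of the minimax regret on i.i.d.\ data. Both statements fail for subadditive sizes. We extend them to Bach's convex loss with bounded predictions, determine the minimax regret for the volume of the dilation by a Euclidean ball (up to a logarithm in dimension three), and obtain group-conditional coverage on adversarial data, with a size guarantee for each group and each value of a Lagrange multiplier.
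\end{abstract}

\section{Introduction}

A prediction set is useful when it is small and usually contains the outcome. Many applications that call for such sets, such as forecasting and monitoring, produce data that are not independent and identically distributed (i.i.d.). Coverage can be maintained on arbitrary sequences~\cite{gibbs,bastani}, but guarantees on size have mostly relied on stochastic assumptions. We ask how much these assumptions help.

\paragraph{Size and miscoverage.}
We follow the formulation of Bach~\cite{bach25}. The outcome space $\Y$ is finite but arbitrarily large, so that it may be a fine discretization of a continuous space. The size function $V:2^\Y\to\rb_+$ is non-decreasing, satisfies $V(\varnothing)=0$, and is \emph{submodular}: $V(A\cup B)+V(A\cap B)\leqslant V(A)+V(B)$. Examples are measures, concave functions of the cardinality, matroid ranks, and set-covers such as the volume of a dilated set. Given a Lagrange multiplier $\lambda>0$, the loss of a set $B$ on an outcome $y$ is
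$$\ell_\lambda(y,B)=V(B)+\lambda 1_{y\notin B}.$$
We write $H(p)=\min_{B\subseteq\Y}\{V(B)+\lambda p(B^{\sf c})\}$ for the best expected loss under a distribution $p$.

\paragraph{I.i.d.\ and adversarial data.}
The minimax excess risk from $n$ observations is
$$R_n=\inf_{\hat B}\ \sup_p\ \big\{\E\big[\ell_\lambda(Y_{n+1},\hat B(Y_1,\dots,Y_n))\big]-H(p)\big\},$$
where the $Y_i$ are i.i.d.\ with law $p$ and $\hat B$ may be randomized. It is non-increasing in $n$. An online algorithm draws a set $B_t$ after seeing $y_1,\dots,y_{t-1}$, and its regret on a sequence is
$$\Reg_T=\sum_{t=1}^T\E[\ell_\lambda(y_t,B_t)]-\min_{B\subseteq\Y}\sum_{t=1}^T\ell_\lambda(y_t,B).$$
With infima over online algorithms, the adversarial and i.i.d.\ minimax regrets are
$$\A_T=\inf\sup_{y_1,\dots,y_T}\Reg_T,\qquad \I_T=\inf\sup_p\Big\{\sum_{t=1}^T\E[\ell_\lambda(Y_t,B_t)]-TH(p)\Big\}.$$
We have $TR_T\leqslant\I_T\leqslant\A_T$, by using the prediction of a random round and by Jensen's inequality. For most learning problems, nothing holds in the other direction: threshold classifiers are easy to learn from i.i.d.\ data and cannot be learned against an adversary~\cite{littlestone}. Our main result is that, for every submodular size,
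\begin{equation}\label{eq:intro}
\A_T\ \leqslant\ C\sum_{n=0}^{T-1}R_n+C\min\{\lambda,V(\Y)\}\sqrt{T},
\end{equation}
with a universal constant $C$. The proof does not compute either side. It rests on three ideas:
\begin{itemize}
\item[(1)] Predict the union of all sets that could minimize the past loss once the next outcome is added. The regret is then at most the extra size of this union, which depends only on the past.
\item[(2)] Use submodularity to split this extra size in two. One part comes from observed outcomes that are almost worth covering, and is controlled by weighting the observations at random. The other comes from unobserved outcomes that are each cheap to cover.
\item[(3)] Turn each part into a Dirichlet prior under which every i.i.d.\ learner loses a comparable amount.
\end{itemize}

\subsection{Contributions}
\begin{itemize}
\item We propose in \mysec{algo} an algorithm that needs neither the horizon nor any measure of the complexity of $V$. Each round solves $|\Y|$ submodular minimization problems.
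\item We prove in \mysec{dirichlet} a lower bound on the Bayes excess risk under Dirichlet priors, valid for any bounded loss on a finite outcome space.
\item We show in \mysec{main} that the algorithm achieves \eq{intro}, and that $\sum_{n<T}R_n$ can be replaced by $\I_T\log\log(T+2)$ (Theorem~\ref{thm:main}). The same holds for the convex loss of~\cite{bach25} with predictions in $[-\Lambda,0]$, $\Lambda\geqslant2V(\Y)$, with a logarithmic additive term (Theorem~\ref{thm:convex}).
\item We derive in \mysec{examples} adversarial rates for the morphological size of~\cite{bach25} with a Euclidean ball, and show that \eq{intro} is false for subadditive sizes.
\item We obtain in \mysec{coverage} coverage at a prescribed level on finitely many overlapping groups. Sizes are compared with the best fixed randomized set on each group and value of the multiplier.
\end{itemize}

\subsection{Related work}

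\paragraph{Size of prediction sets.}
Bach~\cite{bach25} shows that integrating $\ell_\lambda$ over $\lambda$ gives a convex and consistent loss. Gao et al.~\cite{gao} show that the Lebesgue volume cannot be optimized without assumptions, even from i.i.d.\ data, and restrict the sets to a Vapnik--Chervonenkis class. We keep all sets, and let $V$ determine the difficulty.

\paragraph{Online conformal prediction.}
Marginal and group-conditional coverage on arbitrary sequences are obtained in~\cite{gibbs,bastani,noarov}. Srinivas~\cite{srinivas} studies the length of intervals, and shows that the best fixed interval with a given empirical coverage can be matched on exchangeable sequences but not on arbitrary ones. Similar obstructions arise for general long-run constraints~\cite{mannor}. They concern the constrained benchmark, and our results show that they disappear at a fixed multiplier.

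\paragraph{Adversarial versus stochastic learning.}
Online submodular minimization~\cite{hazan} applies to $\ell_\lambda$, but its regret grows polynomially with $|\Y|$. Sequential complexities~\cite{rakhlin} give general upper bounds, which can be much larger than their i.i.d.\ counterparts. General comparisons with the stochastic case usually weaken the adversary, by smoothing~\cite{haghtalab} or by a random order~\cite{sakaue}. A one-dimensional precedent without such a restriction is online pricing~\cite{blum}, where thresholds can be rounded to one side at little cost. We are not aware of an earlier comparison covering all submodular sizes.

\paragraph{Forward and perturbed algorithms.}
Appending a candidate outcome to the data is the principle of full conformal prediction~\cite{vovk} and of forward algorithms~\cite{azoury,kotlowski}. Random multiplicative weights appear in the Bayesian bootstrap~\cite{rubin} and in dropout perturbations~\cite{vanerven}. Lemma~\ref{lem:leader} is a variant of the ``be the leader'' argument~\cite{kalai}. What is new is the analysis of the extra size and its comparison with $R_n$.

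\section{A randomized forward algorithm}\label{sec:algo}

We identify vectors in $\rb_+^\Y$ with measures, and $\delta_y$ is the Dirac mass at $y$. Unless stated otherwise, $C$ is a universal constant that may change from line to line. Gamma variables have unit scale. We write $X\preceq X'$ for the convex order: $\E\varphi(X)\leqslant\E\varphi(X')$ for all convex $\varphi$.

\subsection{The price of covering an outcome}

For a measure $m$, define
$$h(m)=\min_{B\subseteq\Y}\{V(B)+m(B^{\sf c})\},\qquad F_m(B)=V(B)+m(B^{\sf c})-h(m).$$
The function $h$ is concave and non-decreasing, and $H(p)=h(\lambda p)$. The function $F_m$ is non-negative and submodular, hence subadditive. It therefore has a largest zero $B(m)$, which is non-decreasing in $m$~\cite{topkis}. We define the \emph{price} of $y$ and the set of outcomes with price at most $u\geqslant0$ by
$$w_y(m)=\min_{B\ni y}F_m(B),\qquad S(m,u)=\{y\in\Y:\ w_y(m)\leqslant u\}.$$
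Thus $S(m,u)$ is the union of all sets with $F_m\leqslant u$, and $S(m,0)=B(m)$.

\begin{lemma}\label{lem:price}
(i) We have $h(m+u\delta_y)=h(m)+\min\{u,w_y(m)\}$ and $w_y(m+u\delta_y)=(w_y(m)-u)_+$.

(ii) Let $S=S(m,u)$ and $A=B(m)\cup\{y\in S: m_y>0\}$. Then $V(A\cup\{y\})-V(A)\leqslant u$ for all $y\in S$, and
$$V(A)-V(B(m))\leqslant\sum_{y\in A\setminus B(m)}\big(w_y(m)+m_y\big).$$
\end{lemma}
\begin{proof}
(i) After adding $u\delta_y$, the best value among sets containing $y$ is still $h(m)+w_y(m)$. The best value among the other sets is at least $h(m)+u$, with equality if $w_y(m)>0$. Both identities follow.

(ii) For $y\in S$, let $B_y\ni y$ satisfy $F_m(B_y)=w_y(m)$. Then $B_y\subseteq S$, so $m(B_y\setminus A)=0$, and
$$V(A\cup B_y)-V(A)\leqslant V(B_y)-V(A\cap B_y)=F_m(B_y)-F_m(A\cap B_y)\leqslant u.$$
Monotonicity gives the first claim. Let $A'$ be the union of $B(m)$ and of the sets $B_y$, $y\in A\setminus B(m)$. Since $A\subseteq A'\subseteq S$, we have $V(A)\leqslant V(A')=V(B(m))+F_m(A')+m(A\setminus B(m))$. We conclude by subadditivity of $F_m$.
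\end{proof}

\subsection{Random weights}

Let $\zeta$ have a density $f$ proportional to $(1+z)^{-2}e^{-z}$ on $\rb_+$. Our weights are copies of
$$\xi=(1+\zeta)/(1+\E\zeta).$$
The polynomial factor is needed for property (ii) below, which fails for exponential weights.

\begin{lemma}\label{lem:weights}
Let $\xi'$ be an independent copy of $\xi$. For all $w\geqslant0$:

(i) $\xi\geqslant1/2$, $\E\xi=1$, and $\E(\xi-w)_+\leqslant\P(\xi\geqslant w)$;

(ii) $w\,\P(\xi<w\leqslant\xi+\xi')\leqslant C\,\E[(1-\xi)1_{\xi<w}]$;

(iii) $\eta=\xi+(\xi-1)/3$ satisfies $\eta\preceq10\,G$, where $G\sim\Gam(1/10)$.
\end{lemma}
\begin{proof}
(i) Since $f(z+s)\leqslant e^{-s}f(z)$, we have $\E(\zeta-z)_+\leqslant\P(\zeta\geqslant z)$ for $z\geqslant0$. In particular $c=1+\E\zeta\in(1,2]$. This gives the inequality for $w\geqslant1/c$. For $w<1/c$ it reads $1-w\leqslant1$.

(ii) Both sides vanish for $w\leqslant1/c$. For $w>1/c$, the function $\E[(1-\xi)1_{\xi<w}]=\E[(\xi-1)1_{\xi\geqslant w}]$ is continuous and positive. It has exact order $w-1/c$ near $1/c$, and $w^{-1}e^{-cw}$ at infinity. The left-hand side is continuous, is $O(w-1/c)$ near $1/c$, and is at most
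$$Cwe^{-cw}\int_0^w(1+z)^{-2}(1+w-z)^{-2}dz=O(w^{-1}e^{-cw}).$$
The ratio is therefore bounded.

(iii) Both variables have mean one, so it suffices to show that $\psi(z)=\E(\eta-z)_+$ is at most $\E(10G-z)_+$ for all $z$. Since $\eta\geqslant1/3$, for $z\leqslant1/3$ we have $\psi(z)=1-z$ and this is Jensen's inequality. For $z\geqslant1/3$, (i) gives $\psi'\leqslant-\frac34\psi$, so $\psi(z)\leqslant\frac23e^{-3(z-1/3)/4}$. By size-biasing, with $G^*\sim\Gam(11/10)$,
$$\E(10G-z)_+=\E\Big(1-\frac{z}{10G^*}\Big)_+\geqslant\frac56\,\P(10G^*\geqslant6z)\geqslant\frac56e^{-3z/5}.$$
This is the larger bound, because $\frac56e^{-1/5}>\frac23$ and $\frac35<\frac34$.
\end{proof}

\subsection{Final algorithm}

At round $t$, draw fresh independent copies $\xi_1,\dots,\xi_t$ of $\xi$, and set
\begin{equation}\label{eq:algo}
m_t=\frac\lambda t\sum_{s<t}\xi_s\delta_{y_s},\qquad S_t=S\Big(m_t,\frac{\lambda\xi_t}t\Big),\qquad
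B_t=\begin{cases}S_t&\text{if }V(S_t)\leqslant\lambda,\\ \varnothing&\text{otherwise.}\end{cases}
\end{equation}
By Lemma~\ref{lem:price}(i), $y\in S_t$ if and only if $y\in B(m_t+\frac\lambda t\xi_t\delta_y)$. In words, we keep $y$ if a minimizer of the weighted loss would cover it, had it been observed. Since $V$ is non-decreasing, this test is one submodular minimization over at most $t$ elements, which takes polynomial time~\cite{fujishige}. For fixed weights, $S_t$ is non-decreasing in $\lambda$.

The law of $B_t$ depends only on $y_1,\dots,y_{t-1}$. A bound valid for every sequence thus also applies to the conditional expected losses against an adversary who reacts to earlier predictions.

\begin{lemma}\label{lem:leader}
For every sequence, $\displaystyle\sum_{t=1}^T\E\big[V(B(m_t))+\lambda1_{y_t\notin S_t}\big]\leqslant\min_{B\subseteq\Y}\sum_{t=1}^T\ell_\lambda(y_t,B)$.
\end{lemma}
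\begin{proof}
The left-hand side is unchanged if the same weights are reused at all rounds. Let
$$\Phi_t=\min_{B\subseteq\Y}\Big\{tV(B)+\lambda\sum_{s\leqslant t}\xi_s1_{y_s\notin B}\Big\},$$
and $W=\frac t\lambda w_{y_t}(m_t)$, which is independent of $\xi_t$. By Lemma~\ref{lem:price}(i), and by using $B(m_t)$ as a candidate in $\Phi_{t-1}$,
$$\Phi_t=t\,h(m_t)+\lambda\min\{\xi_t,W\}\geqslant\Phi_{t-1}+V(B(m_t))+\lambda\min\{\xi_t,W\}.$$
Lemma~\ref{lem:weights}(i) gives $\E\min\{\xi_t,W\}=1-\E(\xi_t-W)_+\geqslant\P(\xi_t<W)=\P(y_t\notin S_t)$. We sum over $t$, and use $\Phi_0=0$ and $\E\Phi_T\leqslant\min_B\sum_t\ell_\lambda(y_t,B)$.
\end{proof}

Since $\ell_\lambda(y_t,B_t)\leqslant\min\{V(S_t),\lambda\}+\lambda1_{y_t\notin S_t}$, we obtain
\begin{equation}\label{eq:extra}
\Reg_T\leqslant\sum_{t=1}^T\E\big[\min\{V(S_t),\lambda\}-V(B(m_t))\big].
\end{equation}
The $t$-th term depends neither on $y_t$ nor on the order of the earlier outcomes. It remains to compare it with the risk of an i.i.d.\ problem.

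\section{Lower bounds from Dirichlet priors}\label{sec:dirichlet}

This section applies to any bounded loss $\ell(y,a)$, with $R_n$ and $\I_T$ defined as before. We let $H(m)=\inf_a\sum_ym_y\ell(y,a)$, which is concave and positively homogeneous on $\rb^\Y$, and agrees with the earlier definition on distributions. For a real $n>0$, define
$$\Delta_n=\sup_p\big\{H(p)-\E H(P)\big\},\qquad P\sim\Dir(np).$$
This is the largest gain from being told a distribution drawn from a Dirichlet prior of strength $n$.

For a fixed prior $\Dir(np)$, let $\bar P_j$ be the posterior mean after $j$ i.i.d.\ draws from $P$, and let $r(j)=\E H(\bar P_j)-\E H(P)$. Expected losses are linear in $P$, so $r(j)$ is the Bayes excess risk. It is non-negative and non-increasing, and
$$r(0)=H(p)-\E H(P),\qquad r(j)\leqslant R_j,\qquad\sum_{j<T}r(j)\leqslant\I_T.$$
We denote by $\mathrm{NB}(a,\tau)$ the law of a Poisson variable with random mean $\tau\cdot\Gam(a)$.

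\begin{lemma}\label{lem:dirichlet}
For $\tau>0$ and $J\sim\mathrm{NB}(n+1,\tau)$, we have $\displaystyle\E\,r(J)\geqslant\frac{r(0)}{4(1+\tau)}$.
\end{lemma}
\begin{proof}
Set $\varepsilon=1/(1+\tau)$, $q=1-\varepsilon$ and $\theta=1-\varepsilon/4$. Take independent $G_y\sim\Gam(np_y)$, so that $P=G/G(\Y)$ has law $\Dir(np)$ and is independent of $G(\Y)$. Given $G$, let the $N_y$ be independent Poisson variables with means $\tau G_y$, and let $\hat G=\varepsilon(np+N)$.

The total $N(\Y)\sim\mathrm{NB}(n,\tau)$ is independent of $P$. Given $P$ and $N(\Y)=j$, the vector $N$ counts $j$ draws from $P$, and $\hat G=\varepsilon(n+j)\bar P_j$. From $\P(N(\Y)=j)=\frac{\Gamma(n+j)}{\Gamma(n)j!}\varepsilon^nq^j$ we get $\varepsilon(n+j)\P(N(\Y)=j)=n\P(J=j)$. By homogeneity,
$$\E H(\hat G)-\E H(G)=n\,\E\,r(J),\qquad H(np)-\E H(G)=n\,r(0).$$
We claim that, for each $y$ and with $a=np_y$,
\begin{equation}\label{eq:cx}
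\hat G_y-a\ \preceq\ \theta(G_y-a).
\end{equation}
The coordinates are independent, so they can then be replaced one at a time. Concavity gives
$$\E H(\hat G)\geqslant\E H\big((1-\theta)np+\theta G\big)\geqslant(1-\theta)H(np)+\theta\,\E H(G),$$
which is the lemma.

The two sides of \eq{cx} have the laws, at time $a$, of centered pure-jump L\'evy processes $Z_1$ and $Z_2$ with L\'evy measures
$$\nu_1=\sum_{j\geqslant1}\frac{q^j}j\,\delta_{j\varepsilon},\qquad\nu_2(dx)=\frac{e^{-x/\theta}}x1_{x>0}\,dx.$$
Let $k_i(z)=\int(x-z)_+\nu_i(dx)$. As in~\cite{bergenthum}, it suffices to show that $k_1\leqslant k_2$ on $\rb_+$. Indeed, take $Z_1,Z_2$ independent and $X_s=Z_1(a-s)+Z_2(s)$. For smooth convex $\varphi$ with bounded derivatives, Taylor's formula in the generators gives
$$\frac d{ds}\E\varphi(X_s)=\E\int_0^\infty\varphi''(X_s+z)\big(k_2(z)-k_1(z)\big)dz.$$

For $j\geqslant1$, let $x_j=\theta\log(\theta/q^j)$ and $I_j=[x_j,x_{j+1})$. Then $\int_{I_j}x\,\nu_2(dx)=\varepsilon q^j$. Since $\theta\log(1/q)\geqslant\theta(\varepsilon+\varepsilon^2/2)\geqslant\varepsilon$ and $\theta\log\theta\geqslant\theta-1$, the interval $I_j$ has length at least $\varepsilon$, and $x_j\geqslant(j-\frac14)\varepsilon$. On $I_j$, the logarithmic derivative of the density of $\nu_2$ is $-1/\theta-1/x\geqslant-3/\varepsilon$. The barycenter of $\nu_2$ on $I_j$ is thus at least that of $e^{-3x/\varepsilon}dx$ on $[x_j,x_j+\varepsilon]$, which is
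$$x_j+\varepsilon\Big(\frac13-\frac1{e^3-1}\Big)\geqslant x_j+\frac\varepsilon4\geqslant j\varepsilon.$$
By Jensen's inequality, $\int_{I_j}(x-z)_+\nu_2(dx)\geqslant\varepsilon q^j(1-\frac z{j\varepsilon})_+=\frac{q^j}j(j\varepsilon-z)_+$. Summing over $j$ gives $k_2\geqslant k_1$.
\end{proof}

Our upper bounds will be expressed through
$$D_T=\sup_{0<\gamma\leqslant1}\ \gamma\sum_{t=1}^T\Delta_{\gamma t}.$$

\begin{lemma}\label{lem:D}
For all $n>0$, $\I_T\geqslant\frac n4\log(1+T/n)\,\Delta_n$. Moreover,
$$D_T\leqslant16\sum_{j=0}^{T-1}R_j\qquad\text{and}\qquad D_T\leqslant C\,\I_T\log\log(T+2).$$
\end{lemma}
\begin{proof}
We integrate Lemma~\ref{lem:dirichlet} against $n\,d\tau$ on $(0,T/n)$. This gives $\sum_ja_jr(j)\geqslant\frac n4\log(1+T/n)r(0)$, where $a_j=n\int_0^{T/n}\P(J=j)d\tau$. The $a_j$ sum to $T$, and extending the integral to $\rb_+$ gives $a_j\leqslant n\,\E[1/\Gam(n+1)]=1$. Since $r$ is non-increasing, $\sum_ja_jr(j)\leqslant\sum_{j<T}r(j)\leqslant\I_T$. This proves the first claim. It implies
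$$D_T\leqslant4\I_T\sum_{t=1}^T\frac1{t\log(1+T/t)}\leqslant C\,\I_T\log\log(T+2),$$
because the indices with $T/t\in[2^i,2^{i+1})$ contribute $O(1/(i+1))$ to the sum.

Now take $\tau=1$, and let $(J_t)$ be a random walk from zero with $\mathrm{NB}(\gamma,1)$ steps. As $R_j$ is non-increasing and $J_t$ is stochastically smaller than $\mathrm{NB}(\gamma t+1,1)$, Lemma~\ref{lem:dirichlet} gives $\Delta_{\gamma t}\leqslant8\,\E R_{J_t}$. The expected time that the walk spends at any integer is at most $1/(1-2^{-\gamma})\leqslant2/\gamma$. Using monotonicity again, $\sum_{t\leqslant T}\E R_{J_t}\leqslant\frac2\gamma\sum_{j<T}R_j$.
\end{proof}

\section{Regret bounds}\label{sec:main}

Let $A_t=B(m_t)\cup(S_t\cap\{y_1,\dots,y_{t-1}\})$ be the set of Lemma~\ref{lem:price}(ii). We bound the extra size in \eq{extra} in two steps, from $B(m_t)$ to $A_t$ and from $A_t$ to $S_t$.

\subsection{Observed outcomes}

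\begin{lemma}\label{lem:observed}
Let $t\geqslant2$, $n=(t-1)/10$, and let $\hat p$ be the empirical distribution of $y_1,\dots,y_{t-1}$. Let $P\sim\Dir(n\hat p)$ and $\sigma\sim\frac{10}t\Gam(n)$ be independent. Then
$$\E\big[V(A_t)-V(B(m_t))\big]\leqslant C\big(h(\lambda\hat p)-\E h(\lambda\sigma P)\big).$$
\end{lemma}
\begin{proof}
For $s<t$, let $W_s=\frac t\lambda w_{y_s}(m_t-\frac\lambda t\xi_s\delta_{y_s})$, which is independent of $(\xi_s,\xi_t)$. By Lemma~\ref{lem:price}(i), $w_{y_s}(m_t)=\frac\lambda t(W_s-\xi_s)_+$. Hence $y_s\notin B(m_t)$ if and only if $\xi_s<W_s$, and $y_s\in S_t$ if and only if $W_s\leqslant\xi_s+\xi_t$. We apply Lemma~\ref{lem:price}(ii), counting the price of a repeated outcome once per occurrence:
$$V(A_t)-V(B(m_t))\leqslant\frac\lambda t\sum_{s<t}W_s1_{\xi_s<W_s\leqslant\xi_s+\xi_t}.$$
By Lemma~\ref{lem:weights}(ii), applied given each $W_s$, the expectation is at most $C\,\E L$, where
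$$L=\frac\lambda t\sum_{s<t}(1-\xi_s)1_{y_s\notin B(m_t)}.$$
Let $m'=\frac\lambda t\sum_{s<t}\eta_s\delta_{y_s}$, with $\eta_s=\xi_s+(\xi_s-1)/3$. Using $B(m_t)$ as a candidate for $m'$ gives $h(m')\leqslant h(m_t)-L/3$. Thus $\E L\leqslant3(\E h(m_t)-\E h(m'))$. By concavity and monotonicity, $\E h(m_t)\leqslant h(\lambda\hat p)$. By Lemma~\ref{lem:weights}(iii), replacing the $\eta_s$ by independent $10\,\Gam(1/10)$ variables can only decrease $\E h(m')$. The resulting measure has the law of $\lambda\sigma P$.
\end{proof}

\subsection{Unobserved outcomes}

The outcomes in $S_t\setminus A_t$ are each cheap, but their union may be large. In that case, a Dirichlet prior concentrates their mass on a few of them. Precisely, for $0<z\leqslant1/16$, $n=1/(128z)$ and $P\sim\Dir(np)$,
\begin{equation}\label{eq:sparse}
\E\min\{z,P_y\}\leqslant p_y/4.
\end{equation}
Indeed, the left-hand side equals $p_y\E\min\{1,z/P^*_y\}$, where $P_y^*\sim\mathrm{Beta}(np_y+1,n-np_y)$ is stochastically larger than $\mathrm{Beta}(1,n)$. This expectation is at most $\frac18+\P(P_y^*\leqslant8z)$, and $\P(P_y^*\leqslant8z)\leqslant1-(1-8z)^n\leqslant16nz=\frac18$.

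We will use \emph{greedy measures}~\cite{fujishige}. Given an ordering of a set $S$, the greedy measure $\mu$ gives to each element the increase in $V$ when it is added to its predecessors. It satisfies $\mu(B)\leqslant V(B)$ for all $B$, with equality on initial segments. Note that whenever $\mu\leqslant V$ on all sets and $\mu\leqslant m$, we have $h(m)\geqslant\mu(\Y)$.

\begin{lemma}\label{lem:unobserved}
Let $\varnothing\neq A\subseteq S$ and $0<z\leqslant1/16$ be such that $V(A\cup\{y\})-V(A)\leqslant\lambda z$ for all $y\in S$. Then $\min\{V(S),\lambda\}-V(A)\leqslant2\Delta_{1/(128z)}$.
\end{lemma}
\begin{proof}
Let $\rho$ be the left-hand side, which we may assume positive. Take a greedy measure on $S$ with the elements of $A$ first. Scale it down on $S\setminus A$ to obtain $\mu$ with $\mu(S\setminus A)=\rho$, so that $\mu(\Y)=V(A)+\rho\leqslant\lambda$. Complete $\mu/\lambda$ into a distribution $p$ by adding mass at a point of $A$. Then $h(\lambda p)\geqslant V(A)+\rho$.

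For $P$ supported on $S$, the candidate $A\cup\{y:P_y>z\}$ and submodularity give
\begin{equation}\label{eq:candidate}
h(\lambda P)\leqslant V(A)+\lambda\sum_{y\in S\setminus A}\min\{z,P_y\}.
\end{equation}
With the prior of \eq{sparse}, we get $\E h(\lambda P)\leqslant V(A)+\rho/4$.
\end{proof}

\subsection{Final regret bound}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds. Let $\Y$ be finite, let $V$ be non-decreasing and submodular with $V(\varnothing)=0$, let $\lambda>0$, and set $b=\min\{\lambda,V(\Y)\}$. For every $T\geqslant1$ and every sequence, the algorithm in \eq{algo} satisfies $\Reg_T\leqslant C(D_T+b\sqrt T)$, and
$$\Reg_T\leqslant C\min\Big\{\sum_{n=0}^{T-1}R_n,\ \ \I_T\log\log(T+2)\Big\}+Cb\sqrt T.$$
\end{theorem}
\begin{proof}
The first term of \eq{extra} is at most $b$. Let $t\geqslant2$. In Lemma~\ref{lem:observed}, we have $h(\lambda\sigma P)\geqslant\min\{1,\sigma\}h(\lambda P)$, $h(\lambda P)\leqslant b$ and $\E(1-\sigma)^2\leqslant10/t$. Hence
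\begin{equation}\label{eq:step1}
\E\big[V(A_t)-V(B(m_t))\big]\leqslant C\big(\Delta_{(t-1)/10}+b/\sqrt t\,\big).
\end{equation}
Next, with $z=\xi_t/t$, we claim that
\begin{equation}\label{eq:step2}
\min\{V(S_t),\lambda\}-V(A_t)\leqslant2\Delta_{t/(128\xi_t)}+16bz.
\end{equation}
This is immediate if $z>1/16$ or $S_t=\varnothing$. Otherwise, if $A_t\neq\varnothing$, it follows from Lemmas~\ref{lem:price}(ii) and~\ref{lem:unobserved}. If $A_t=\varnothing$, we apply Lemma~\ref{lem:unobserved} with $A$ any singleton in $S_t$. The hypothesis still holds by submodularity, and $V(A)\leqslant\lambda z$. In this case $B(m_t)=\varnothing$, so $V(\Y)\geqslant m_t(\Y)\geqslant\lambda/4$, and $\lambda z\leqslant4bz$. This proves \eq{step2}.

All the $\xi_t$ have the same law and $128\xi\geqslant1$, so
$$\sum_{t\leqslant T}\E\Delta_{t/(128\xi_t)}=\E\sum_{t\leqslant T}\Delta_{t/(128\xi)}\leqslant\E[128\xi]\,D_T=128D_T.$$
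Summing \eq{step1} and \eq{step2} over $t$ gives the first bound. Lemma~\ref{lem:D} gives the second.
\end{proof}

In particular, for fixed $\lambda$ and any family of submodular sizes, $R_n\to0$ uniformly if and only if $\A_T/T\to0$ uniformly. For $0<a\leqslant1/2$, the rate $R_n=O(n^{-a})$ is equivalent to $\A_T=O(T^{1-a})$.

\paragraph{The additive term.}
Suppose that $\varnothing\neq A\subset S$ satisfy $V(S)\leqslant\lambda$ and $\pi=(V(S)-V(A))/\lambda\in(0,1)$. Construct $p$ as in Lemma~\ref{lem:unobserved}, and use $A$ and $S$ as candidates. This gives $\Delta_T\geqslant\lambda\E(\pi-P(S\setminus A))_+$, where $P(S\setminus A)\sim\mathrm{Beta}(T\pi,T-T\pi)$. By the normal approximation of this law and Lemma~\ref{lem:D},
\begin{equation}\label{eq:parametric}
\I_T\geqslant c_\pi\lambda\sqrt T,
\end{equation}
with $c_\pi>0$ depending only on $\pi$. The term $b\sqrt T$ can then be absorbed into the first one.

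\subsection{Integrated loss function}

The convex loss of~\cite{bach25} is $\ell(y,g)=v(g)+\frac12g(y)^2$, where $v$ is the Lov\'asz extension of $V$. For $g:\Y\to[-\Lambda,0]$, it satisfies~\cite[Lemma 2]{bach25}
\begin{equation}\label{eq:integrated}
\ell(y,g)=\int_0^\Lambda\big[\ell_\lambda(y,\{g\geqslant-\lambda\})-V(\Y)\big]d\lambda.
\end{equation}
We run \eq{algo} with the same weights for all $\lambda$. The sets $S_t^\lambda$ are nested, so for all but finitely many $\lambda\in(0,\Lambda)$ they are the level sets of
$$g_t(y)=-\min\big\{\Lambda,\ \inf\{\lambda>0:y\in S_t^\lambda\}\big\}.$$
The next result does not follow by integrating Theorem~\ref{thm:main}, since the hardest distribution may depend on $\lambda$.

\begin{theorem}\label{thm:convex}
Let $\Y$ and $V$ be as in Theorem~\ref{thm:main}, and let $\Lambda\geqslant2V(\Y)>0$. Define $\Reg_T$, $R_n$ and $\I_T$ for the loss $\ell$, with predictions and comparators in $[-\Lambda,0]^\Y$. On every sequence, the predictions $g_t$ satisfy
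$$\Reg_T\leqslant C\min\Big\{\sum_{n=0}^{T-1}R_n,\ \ \I_T\log\log(T+2)\Big\}+C\Lambda V(\Y)\log(eT).$$
\end{theorem}
\begin{proof}
Here $H$, $\Delta_n$ and $D_T$ refer to $\ell$. Since the sets $B(\lambda p)$ are nested, $H(p)=\int_0^\Lambda(h(\lambda p)-V(\Y))d\lambda$. By \eq{integrated} and Lemma~\ref{lem:leader},
$$\Reg_T\leqslant\sum_{t=1}^T\int_0^\Lambda\E\big[V(S_t^\lambda)-V(B(m_t^\lambda))\big]d\lambda.$$
The first term is at most $\Lambda V(\Y)$. Let $t\geqslant2$.

The variables $P$ and $\sigma$ of Lemma~\ref{lem:observed} do not depend on $\lambda$. Given $P$, the function $\phi(\lambda)=h(\lambda P)$ is concave and non-decreasing, from $0$ to $\phi(\infty)\leqslant V(\Y)$. As $\E\sigma\leqslant1$, we have $\phi(\lambda)\geqslant\E\phi(\sigma\lambda)$. Frullani's integral then gives
$$\int_0^\Lambda\big(\phi(\lambda)-\E\phi(\sigma\lambda)\big)d\lambda\leqslant\Lambda\,\E\int_0^\infty\frac{\phi(\lambda)-\phi(\sigma\lambda)}\lambda d\lambda=\Lambda\phi(\infty)\,\E\log\frac1\sigma\leqslant\frac{11\Lambda V(\Y)}{t-1},$$
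where we used $\E\log\Gam(n)\geqslant\log n-1/n$. Therefore
$$\int_0^\Lambda\E\big[V(A_t^\lambda)-V(B(m_t^\lambda))\big]d\lambda\leqslant C\big(\Delta_{(t-1)/10}+\Lambda V(\Y)/t\big).$$

Let $z=\xi_t/t$, and suppose that $z\leqslant1/16$. Let $\rho$ be the largest value of $V(S)-V(A)$ over pairs $\varnothing\neq A\subseteq S$ such that $V(A\cup\{y\})-V(A)\leqslant\Lambda z$ for all $y\in S$. Treating empty sets as in the proof of \eq{step2}, we have $V(S_t^\lambda)-V(A_t^\lambda)\leqslant\rho+4V(\Y)z$ for all $\lambda\leqslant\Lambda$.

For a maximizing pair, take a greedy measure $\mu$ on $S$ with $A$ first, and complete $2\mu/\Lambda$ into a distribution $p$ by adding mass in $A$. For $\lambda\in[\Lambda/2,\Lambda]$, we have $h(\lambda p)\geqslant V(S)$, while \eq{sparse} and \eq{candidate} give $\E h(\lambda P)\leqslant\E h(\Lambda P)\leqslant V(A)+\rho/2$. For the other $\lambda$, $h(\lambda p)\geqslant\E h(\lambda P)$. Hence $\Delta_{1/(128z)}\geqslant\Lambda\rho/4$, and
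$$\int_0^\Lambda\big(V(S_t^\lambda)-V(A_t^\lambda)\big)d\lambda\leqslant4\Delta_{t/(128\xi_t)}+16\Lambda V(\Y)z.$$
This inequality is immediate when $z>1/16$. Summing as before gives $\Reg_T\leqslant C(D_T+\Lambda V(\Y)\log(eT))$, and we apply Lemma~\ref{lem:D}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Regression with a morphological size}

We return to the loss $\ell_\lambda$. Let $K$ be the closed unit Euclidean ball of $\rb^d$, and let $V(B)=\vol(B+K)$. This set-cover is proposed in~\cite{bach25} to discourage fragmented predictions. Define
$$\psi_d(T)=\sqrt T\ \text{ for }d\leqslant2,\qquad\psi_3(T)=\sqrt T\log(eT),\qquad\psi_d(T)=T^{(d-1)/(d+1)}\ \text{ for }d\geqslant4.$$
In this subsection, constants may depend on $d$ and $\lambda$.

\begin{proposition}\label{prop:morpho}
Let $\lambda>\vol(K)$. For every finite $\Y\subset[0,1]^d$ and every sequence, the algorithm satisfies $\Reg_T\leqslant C\psi_d(T)$. For every $T$, some finite $\Y\subset[0,1]^d$ has $\A_T\geqslant c\,T^{\max\{1/2,(d-1)/(d+1)\}}$.
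\end{proposition}

We use two published results. A class of sets has \emph{entropy exponent} $a$ for a measure if, for all $\varepsilon\leqslant1$, it is covered by $\exp(O(\varepsilon^{-a}))$ brackets $\{U:U^-\subseteq U\subseteq U^+\}$ with $U^+\setminus U^-$ of measure at most $\varepsilon$.
\begin{itemize}
\item The convex subsets of a ball have exponent $(d-1)/2$ for the Lebesgue measure when $d\geqslant2$~\cite{bronshtein}. For $d=1$, any positive exponent is valid.
\item If a finite class has exponent $a$ for a probability measure, the expected largest deviation between empirical and true probabilities from $N$ i.i.d.\ draws is $O(N^{-1/2})$ for $a<1$, $O(N^{-1/2}\log(eN))$ for $a=1$, and $O(N^{-1/(1+a)})$ for $a>1$. The constants depend only on the entropy bound~\cite{dudley,han}.
\end{itemize}

\begin{proof}
\emph{Entropy.} Suppose first that a non-empty set $B$ lies within distance $1/2$ of the origin. For $z\neq0$ and $u=z/\|z\|^2$, we have $z\notin B+K$ if and only if $(1-\|y\|^2)\|u\|^2+2u^\top y<1$ for all $y\in B$. This is a convex condition on $u$. The sets $B+K$ differ only on the annulus $1/2\leqslant\|z\|\leqslant3/2$, where the inversion is bi-Lipschitz. They thus have the entropy exponent of convex sets. Cutting the cube into finitely many cells of diameter at most $1/2$ and taking unions of brackets extends this to all $B\subseteq[0,1]^d$.

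\emph{Upper bound.} Fix $p$. By Edmonds' theorems~\cite{fujishige}, there is a measure $\mu\leqslant\lambda p$ of mass $h(\lambda p)$ that is dominated by a convex combination of greedy measures. A greedy measure gives to $y$ the volume of the part of $y+K$ not covered by its predecessors. There are therefore measures $\nu_y$ on $y+K$, of masses $\mu_y$, whose sum is at most the Lebesgue measure. Let $Q$ be the law of a pair $(Y,Z)$ that equals $\nu_y/\lambda$ on $\{y\}\times\rb^d$ and gives the remaining mass $p_y-\mu_y/\lambda$ to $(y,\star)$, where $\star$ is an extra symbol.

The event $E_B=\{Z\in\rb^d\setminus(B+K)\}$ implies $Y\notin B$, and $\lambda Q(E_B)\geqslant h(\lambda p)-V(B)$. Let $Q'$ be a Dirichlet process with parameter $nQ$, whose first marginal is $P\sim\Dir(np)$. With $\|\nu\|=\max_B|\nu(E_B)|$,
$$h(\lambda P)\geqslant\min_B\{V(B)+\lambda Q'(E_B)\}\geqslant h(\lambda p)-\lambda\|Q'-Q\|.$$
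Let $n\geqslant1$ and $N=\lfloor n\rfloor$. We can write $Q'=\sum_{i\leqslant N}G_iQ_i/\sum_iG_i$, with independent $G_i\sim\Gam(n/N)$ and Dirichlet processes $Q_i$ with parameter $(n/N)Q$. The denominator has mean $n$ and is independent of $Q'$. Draw $\omega_i$ from $Q_i$, so that the $\omega_i$ are i.i.d.\ with law $Q$. By Jensen's inequality,
$$n\,\E\|Q'-Q\|\leqslant\E\Big\|\sum_iG_i(\delta_{\omega_i}-Q)\Big\|\leqslant\int_0^\infty\E\Big\|\sum_{i:\,G_i>s}(\delta_{\omega_i}-Q)\Big\|ds.$$
The density of $Z$ on $\rb^d$ is at most $1/\lambda$. By the deviation bound, a sum of $j\leqslant N$ such terms has expected norm at most $C\psi_d(N)\sqrt{j/N}$. The integral is thus at most $C\psi_d(N)\int_0^\infty\P(G_1>s)^{1/2}ds$, and $\Delta_n\leqslant C\psi_d(n)/n$. Since $\Delta_n\leqslant\lambda$ for $n<1$, we get $\gamma\Delta_{\gamma t}\leqslant C\psi_d(t)/t$ and $D_T\leqslant C\psi_d(T)$. Theorem~\ref{thm:main} concludes.

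\emph{Lower bound.} Two nearby points and \eq{parametric} give the order $\sqrt T$. For $d\geqslant2$, fix $s\in(0,1]$ such that the dilation of $[0,s]^{d-1}\times\{0\}$ has volume at most $\lambda$. Let $A$ be the regular grid of mesh $\varepsilon$ in this face, and let $\Y=S$ consist of $A$ and the centers of its cells.

Let $y$ be a center. If $(z',z_d)\in(y+K)\setminus(A+K)$, then $(z',0)$ is closer to $y$ than to the corners of its cell. It is thus within $O(\varepsilon)$ of both $y$ and $A$, which forces $1-O(\varepsilon^2)\leqslant|z_d|\leqslant1$. Hence $V(A\cup\{y\})-V(A)\leqslant C\varepsilon^{d+1}$. Conversely, if $(z',0)$ is within $\varepsilon/8$ of a center, it is at distance at least $3\varepsilon/8$ from $A$. All $z_d$ with $1-9\varepsilon^2/64<z_d^2\leqslant1-\varepsilon^2/64$ then give points of $(S+K)\setminus(A+K)$, so $V(S)-V(A)\geqslant c\varepsilon^2$.

Choose $\varepsilon$ of order $T^{-1/(d+1)}$ with $C\varepsilon^{d+1}\leqslant\lambda/(128T)$. Lemma~\ref{lem:unobserved} gives $\Delta_T\geqslant cT^{-2/(d+1)}$, and Lemma~\ref{lem:D} gives $\A_T\geqslant\I_T\geqslant cT^{(d-1)/(d+1)}$.
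\end{proof}

\subsection{Beyond submodular functions}

\begin{proposition}\label{prop:subadditive}
Let $\lambda=2$. For every $T$, there is a non-decreasing subadditive size on a finite set, with values in $\{0,1,2\}$, such that $\sum_{n<T}R_n\leqslant C\sqrt T$ and $\A_T\geqslant T$.
\end{proposition}
\begin{proof}
We adapt the threshold example of~\cite{littlestone}. Let $\Y=\{1,\dots,2^T-1\}\times\{0,1\}$, and call \emph{graphs} the sets $\{(i,1_{i>j}):1\leqslant i<2^T\}$, for $0\leqslant j<2^T$. Give size $0$ to $\varnothing$, size $1$ to non-empty subsets of a graph, and size $2$ to all other sets.

Some optimal set is always $\varnothing$, $\Y$ or a graph. These sets form a class of bounded Vapnik--Chervonenkis dimension, so empirical risk minimization gives $R_n\leqslant C/\sqrt{n+1}$. The adversary runs a binary search on $i$ and draws each second coordinate with a fair coin. Every set then has conditional expected loss at least $2$. At the end, one graph contains all outcomes and has loss $1$ per round.
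\end{proof}

\section{Obtaining conditional coverage}\label{sec:coverage}

We now fix a miscoverage level $\alpha\in(0,1)$ and a finite family $\mathcal G$ of possibly overlapping groups of inputs. At round $t$, the adversary reveals an input $x_t$, and chooses $y_t$ knowing the past but not the current random prediction.

As stressed in~\cite{bach25}, conditional coverage needs a multiplier that varies with the input. We let the algorithm announce a multiplier $\lambda_t$ together with $B_t$. We then evaluate it on each \emph{cell} $I=\{t\leqslant T:x_t\in G,\ \lambda_t=\lambda\}$. The benchmark $s_I$ is the smallest expected size of a fixed randomized set, chosen in hindsight, that misses at most a fraction $\alpha$ of $(y_t)_{t\in I}$ in expectation. We write $U_\lambda(n)$ for the bound of Theorem~\ref{thm:main} at horizon $n$.

\begin{proposition}\label{prop:coverage}
Let $\Y$ and $V$ be as in Theorem~\ref{thm:main}, with $V(\Y)>0$. Fix $T$, an integer $k\geqslant1$ and $\beta\in(0,1)$. Set $\Lambda=V(\Y)/\alpha$ and $\varepsilon=2\sqrt{T\log(5k|\mathcal G|/\beta)}$. There is a randomized algorithm with $\lambda_t\in\{\Lambda/k,2\Lambda/k,\dots,\Lambda\}$ such that, with probability at least $1-\beta$, every non-empty cell $I$ satisfies
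$$\Big|\sum_{t\in I}(1_{y_t\notin B_t}-\alpha)\Big|\leqslant\varepsilon,\qquad\sum_{t\in I}V(B_t)\leqslant|I|\Big(s_I+\frac{V(\Y)}k\Big)+U_\lambda(|I|)+4\Lambda\varepsilon.$$
On the same event, the first inequality also holds for each whole group $\{t\leqslant T:x_t\in G\}$.
\end{proposition}
\begin{proof}
We combine Theorem~\ref{thm:main} with the multi-objective method of~\cite{lee}. For each pair $(G,\lambda)$, run a copy of \eq{algo} on the rounds of its cell. Let $\bar\ell_t^{G,\lambda}(y)$ be the expected loss of its next prediction on the outcome $y$. Each cell has three objectives,
$$\pm(1_{y_t\notin B_t}-\alpha)\qquad\text{and}\qquad\frac1{3\Lambda}\Big(\ell_\lambda(y_t,B_t)-\bar\ell_t^{G,\lambda}(y_t)-\frac{V(\Y)}k\Big),$$
which are set to zero on rounds outside the cell. Each whole group has the first two. There are at most $5k|\mathcal G|$ objectives, all in $[-1,1]$.

We first show that, for any law $p$ of $y_t$, some randomized pair $(\lambda_t,B_t)$ gives all objectives a non-positive mean. The concave function $\lambda\mapsto\min_B\{V(B)+\lambda(p(B^{\sf c})-\alpha)\}$ vanishes at $0$ and is negative outside $[0,\Lambda]$. It thus has a maximizer $\lambda^*\in[0,\Lambda]$. By optimality, a mixture of the minimizing sets at $\lambda^*$ has miscoverage exactly $\alpha$. We use this mixture and round $\lambda^*$ up to a grid value $\lambda$. The expected loss is $h(\lambda^*p)+\alpha(\lambda-\lambda^*)\leqslant h(\lambda p)+V(\Y)/k$, while each $\bar\ell_t^{G,\lambda}$ has mean at least $h(\lambda p)$. This proves the claim.

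Let $\Sigma_{t,i}$ be the sum of objective $i$ up to round $t$. We may assume that $\kappa=\varepsilon/(2T)\leqslant1$, since otherwise all sums are trivially at most $\varepsilon$. By the minimax theorem, we can draw $(\lambda_t,B_t)$ so that the objectives, weighted by $e^{\kappa\Sigma_{t-1,i}}$, have a non-positive expected sum for every $y_t$. As $e^{\kappa z}\leqslant1+\kappa z+\kappa^2$ on $[-1,1]$, we get $\E\sum_ie^{\kappa\Sigma_{T,i}}\leqslant5k|\mathcal G|e^{\kappa^2T}$. By Markov's inequality, all $\Sigma_{T,i}$ are at most $\varepsilon$ with probability at least $1-\beta$. This gives the coverage bounds.

Theorem~\ref{thm:main} holds for every sequence, so $\sum_{t\in I}\bar\ell_t^{G,\lambda}(y_t)\leqslant|I|(s_I+\lambda\alpha)+U_\lambda(|I|)$. We combine this with the bound on the third objective, and subtract $\lambda\sum_{t\in I}1_{y_t\notin B_t}\geqslant\lambda\alpha|I|-\Lambda\varepsilon$.
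\end{proof}

\section{Conclusion}

We showed that, for any submodular size on a finite outcome space, arbitrary sequences can be predicted at the cumulative i.i.d.\ minimax risk, up to a universal constant and a parametric term. One algorithm achieves this for all sizes and all multipliers. Several questions remain open. (a) We do not know whether the factor $\log\log T$ between $\A_T$ and $\I_T$ is needed for some sizes. (b) We have not optimized the error terms of Proposition~\ref{prop:coverage}, and the best rate at a prescribed coverage level is unknown. (c) Our analysis uses the same size function at all rounds and a family of sets closed under unions and intersections, so linearly parameterized predictors will need other arguments.

\end{document}
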